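\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\bA}{\mathbf A}\newcommand{\bC}{\mathbf C}\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}\newcommand{\bK}{\mathbf K}\newcommand{\bR}{\mathbf R}
\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\be}{\mathbf e}
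\newcommand{\bff}{\mathbf f}\newcommand{\bg}{\mathbf g}\newcommand{\bk}{\mathbf k}
\newcommand{\bl}{\mathbf l}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Res}{Res}

\title{\Large Collapse in Rank-1 Hankel Approximation:\\ Saddle Points, Null Sets, and Cadzow's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Abstract.}
Knirsch, Petz, and Plonka found a matrix for which Cadzow's algorithm with target rank 1 returns the zero matrix. We ask how often such a collapse occurs. Collapse is governed by the norm of the Hankel part of a normalized rank-1 matrix. We prove that, for complex matrices of every size and shape, this function has no local maxima other than the rank-1 Hankel matrices. Every other critical point has a direction of positive curvature, with a bound that does not involve the dimensions. We deduce that for square complex matrices the inputs that collapse form a Lebesgue null set, also within the space of Hankel matrices. For rectangular matrices the same holds for a relaxed iteration, and for the plain iteration unless its singular value gap closes. Another consequence is that every local minimizer of the stable rank among complex Hankel or Toeplitz matrices has rank 1.
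\end{abstract}

\section{Introduction}

Cadzow's algorithm \cite{Cadzow} alternates between truncating a singular value decomposition and averaging along antidiagonals. It is a standard tool for denoising exponential sums and time series, see the survey \cite{GU}. Knirsch, Petz, and Plonka \cite[Section 5]{KPP} proved that for target rank 1 the iteration converges for every input. Their theorem leaves two possibilities: the limit is a rank-1 Hankel matrix, or it is zero. They also gave a $3\times3$ example of the second kind. In that case the algorithm loses the whole signal, and no rescaling of the output can repair this. The example is highly symmetric, so it does not tell us whether the failure can be robust. This is the question studied here.

\paragraph{Notation.}
Let $2\le M\le N$. Vectors and matrices are complex and indexed from $0$. The standard basis vectors are $\be_0,\be_1,\dots$, and $\bJ$ is the counteridentity. The Euclidean and Frobenius inner products $\langle\cdot,\cdot\rangle$ are linear in the first argument, and $\|\cdot\|$ denotes the associated norms. The spectral norm is $\|\cdot\|_2$. We write $[\bA]_1$ for a best rank-1 approximation of $\bA\ne\mathbf 0$ in the Frobenius norm. It is unique if the largest singular value of $\bA$ is simple.

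Let $\cH\subset\C^{M\times N}$ be the space of Hankel matrices $(h_{j+k})$, and let $P$ be the orthogonal projection onto $\cH$, which averages each antidiagonal. We use the manifolds
\[
\cK\coloneqq\{\bu\bv^T:\bu\ne\mathbf 0,\ \bv\ne\mathbf 0\},\qquad \cR\coloneqq\{\bX\in\cK:\|\bX\|=1\}.
\]
For $M=N$, their submanifolds of symmetric matrices $\bu\bu^T$ are denoted by $\cK_s$ and $\cR_s$. Null sets in a manifold refer to Lebesgue measure in charts.

\paragraph{Statement of the problem.}
For an input $\bA\neq\mathbf 0$, Cadzow's algorithm computes
\begin{equation}\label{cadzow}
\bA_0=[\bA]_1,\qquad \bA_{j+1}=[P\bA_j]_1,\quad j\ge0 .
\end{equation}
We say that it \emph{collapses} if $\bA_j\to\mathbf 0$. Can this happen on a set of inputs of positive measure?

The normalized iterates $\bA_j/\|\bA_j\|$ increase the function
\begin{equation}\label{Phi}
\Phi(\bu\bv^T)\coloneqq\frac{\|P(\bu\bv^T)\|^2}{\|\bu\|^2\|\bv\|^2}
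=\frac1{\|\bu\|^2\|\bv\|^2}\sum_{\ell=0}^{M+N-2}\frac1{n_\ell}\Big|\sum_{j+k=\ell}u_jv_k\Big|^2 ,
\end{equation}
where $n_\ell$ is the length of the $\ell$-th antidiagonal. We have $0<\Phi\le1$, with $\Phi=1$ exactly at the rank-1 Hankel matrices. Collapse occurs precisely when the ascent stalls below the value $1$, see Proposition \ref{dichotomy}. So the underlying question is whether $\Phi$ has local maxima that are not global.

\paragraph{Main results.}
Theorem \ref{saddle} shows that it has none, whatever $M$ and $N$ are. At each critical point with value $\lambda<1$ there is a unit direction along which $\Phi$ gains at least $\lambda(1-\lambda)t^2/200$ for small steps $t$. It follows that the stable rank $\|\bH\|^2/\|\bH\|_2^2$ has no local minima on $\cH\setminus\{\mathbf 0\}$ apart from the matrices of rank 1 (Corollary \ref{stablerank}).

Theorem \ref{main} then answers the question for square matrices: for almost every $\bA\in\C^{N\times N}$, and for almost every $\bA\in\cH$, the limit of \eqref{cadzow} has rank exactly 1. For $M<N$ we prove the same for a relaxed iteration. For the plain iteration with $M<N$ our result is weaker. It says that, outside a null set, collapse forces the ratio of the two largest singular values of $P\bA_j$ to tend to $1$. We do not settle the corresponding question for real inputs.

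\paragraph{Related approaches.}
The theory of alternating projections on manifolds \cite{LM,AC} describes the iteration near a suitably regular point of the intersection. Global results on Cadzow's algorithm include the existence of convergent subsequences \cite{ZG}, convergence for rank 1 \cite{KPP}, and convergence of the structured iterates for arbitrary rank \cite{Noll}. These global results allow the rank to drop in the limit. We know of no earlier bound on the size of the set where it does.

Alternating projections are also used to search for low-rank matrices in a general subspace \cite{NSU}. The closest relative of \eqref{Phi} is the objective of the subspace power method of Kileel and Pereira \cite{KP}, whose landscape is analyzed in \cite{KKP} for subspaces arising from tensor decompositions. Non-global local maxima do occur in that setting \cite{KP}, so an argument specific to Hankel matrices is needed. The best Hankel approximation problem itself is multiextremal as well \cite{GZ}. For $M=N=\infty$, the bound $\Phi\le1$ is Carleman's inequality \cite{Carleman}; see \cite{Kulikov} for the global maximizers of related functionals.

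We borrow three ideas. Making a test function orthogonal to a given one by choosing a M\"obius transformation is the balancing argument of Szeg\H{o} and Hersch \cite{Szego,Hersch}. Our use of the {\L}ojasiewicz inequality follows \cite{AMA}, see also \cite{Noll,KP}. The passage from strict saddles to null sets follows the scheme of \cite{Lee}. The results of \cite{Lee} cannot be quoted directly, because the Cadzow map is discontinuous and its derivative can be singular.

\paragraph{Organization of this paper.}
Section \ref{sec:blaschke} constructs the test matrices. Section \ref{sec:saddle} uses them to classify the local maxima of $\Phi$. Section \ref{sec:cadzow} turns this into statements about the algorithm.

\section{Hankel Matrices and Blaschke Factors}\label{sec:blaschke}

We identify $\bff\in\C^n$ with the polynomial $f(x)=\sum_{j<n}f_jx^j$, so that $\|\bff\|$ is the $L^2$ norm of $f$ on the unit circle with normalized measure. A matrix $\bG\in\C^{M\times N}$ defines the bilinear form
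\[
\bG[\bff,\bg]\coloneqq\langle\bff\bg^T,\bG\rangle .
\]
Its squared Frobenius norm is the sum of $|\bG[\bff,\bg]|^2$ over any two orthonormal bases. The matrix is Hankel if and only if $\bG[\bff,\bg]=\Lambda(fg)$ for a linear functional $\Lambda$ on $\C^{M+N-1}$.

For $|z|\le1$ and $n\geq2$, let $\bk_n$ and $\bl_n$ be unit vectors proportional to $(\bar z^j)_{j=0}^{n-1}$ and $(z^{n-1-j})_{j=0}^{n-1}$, respectively. Their phases will be chosen later. The matrices $\bk_M\bk_N^T$ and $\bl_M\bl_N^T$ are Hankel, and
\[
\bk_n^\perp=(x-z)\,\C^{n-1},\qquad \bl_n^\perp=(1-\bar zx)\,\C^{n-1}.
\]
We define $\bW=\bW_z$ on $\C^n$, with the same symbol for every $n$, by
\[
\bW\big((x-z)F\big)\coloneqq(1-\bar zx)F\quad\text{for }F\in\C^{n-1},\qquad \bW\bk_n\coloneqq\mathbf 0 .
\]
Since $|x-z|=|1-\bar zx|$ on the unit circle, this is a partial isometry with
\begin{equation}\label{partial}
\bW^*\bW=\bI-\bk_n\bk_n^*,\qquad \bW\bW^*=\bI-\bl_n\bl_n^* .
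\end{equation}

\begin{lemma}\label{balance}
For every $\bu\in\C^M$ there is a point $z$ with $|z|\le1$ and $\langle\bW_z\bu,\bu\rangle=0$.
\end{lemma}

\begin{proof}
Multiplication by $x-z$ is injective for every $z$. Hence $\bW_z$ and $\theta(z)\coloneqq\langle\bW_z\bu,\bu\rangle$ depend continuously on $z$. For $|z|=1$ we have $1-\bar zx=-\bar z(x-z)$, and therefore
\[
\theta(z)=-\bar z\,\big(\|\bu\|^2-|\langle\bu,\bk_M\rangle|^2\big).
\]
Either $\theta$ has a zero on the circle, or it has winding number $-1$ there and thus a zero inside.
\end{proof}

Next we shift a Hankel matrix by the Blaschke factor in both directions. Neither of the two resulting norms has a convenient form, but the inconvenient terms cancel in the sum of their squares.

\begin{lemma}\label{shift}
Let $\bH\in\cH$ and $|z|\le1$. There are $\bG_+,\bG_-\in\cH$ such that for all $\bff\in\C^M$ and $\bg\in\C^N$,
\begin{align*}
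\bG_+[\bff,\bg]&=\bH[\bW\bff,\bg]\ \text{ if }\bff\perp\bk_M, &
\bG_+[\bff,\bg]&=\bH[\bff,\bW\bg]\ \text{ if }\bg\perp\bk_N,\\
\bG_-[\bff,\bg]&=\bH[\bW^*\bff,\bg]\ \text{ if }\bff\perp\bl_M, &
\bG_-[\bff,\bg]&=\bH[\bff,\bW^*\bg]\ \text{ if }\bg\perp\bl_N,
\end{align*}
and
\begin{equation}\label{cancel}
\|\bG_+\|^2+\|\bG_-\|^2=2\|\bH\|^2-|\bH[\bk_M,\bl_N]|^2-|\bH[\bl_M,\bk_N]|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda$ be the functional of $\bH$. We define the functionals of $\bG_\pm$ by
\begin{align*}
\Lambda_+\big((x-z)F\big)&\coloneqq\Lambda\big((1-\bar zx)F\big), & \Lambda_+(k_Mk_N)&\coloneqq0,\\
\Lambda_-\big((1-\bar zx)F\big)&\coloneqq\Lambda\big((x-z)F\big), & \Lambda_-(l_Ml_N)&\coloneqq0,
\end{align*}
where $F\in\C^{M+N-2}$. This is possible because the product $k_Mk_N$ does not vanish at $z$, and the product $l_Ml_N$ with its coefficients reversed does not vanish at $\bar z$. The four identities follow at once.

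Now complete $\bk_M$ and $\bk_N$ to orthonormal bases, and recall that $\bW$ maps $\bk_n^\perp$ isometrically onto $\bl_n^\perp$. In these bases, the rows of $\bG_+$ belonging to $\bk_M^\perp$ contribute $\|\bH\|^2-\|\bH[\bl_M,\cdot]\|^2$. Adding the row of $\bk_M$ gives
\[
\|\bG_+\|^2=\|\bH\|^2-\|\bH[\bl_M,\cdot]\|^2+\|\bH[\bk_M,\cdot]\|^2-|\bH[\bk_M,\bl_N]|^2 .
\]
The same formula with $\bk$ and $\bl$ interchanged holds for $\bG_-$. The sum of the two is \eqref{cancel}.
\end{proof}

\section{Local Maxima of the Hankel Part of a Rank-1 Matrix}\label{sec:saddle}

\subsection{First and Second Variation}

Let $\bu,\bv$ be unit vectors, and put $\bH\coloneqq P(\bu\bv^T)$ and $\lambda\coloneqq\Phi(\bu\bv^T)=\|\bH\|^2=\bH[\bu,\bv]$. For real $t$,
\begin{align*}
\big\|P\big((\bu+t\ba)(\bv+t\bb)^T\big)\big\|^2
={}&\lambda+2t\re\big(\bH[\ba,\bv]+\bH[\bu,\bb]\big)\\
&+t^2\big(\|P(\ba\bv^T+\bu\bb^T)\|^2+2\re\bH[\ba,\bb]\big)+O(t^3).
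\end{align*}
Hence $\bu\bv^T$ is a critical point of $\Phi$ if and only if
\begin{equation}\label{critical}
\bH[\ba,\bv]=\lambda\langle\ba,\bu\rangle,\qquad \bH[\bu,\bb]=\lambda\langle\bb,\bv\rangle\qquad\text{for all }\ba,\bb .
\end{equation}
In this case, for $\ba\perp\bu$ and $\bb\perp\bv$, we have
\[
\Phi\big((\bu+t\ba)(\bv+t\bb)^T\big)=\lambda+t^2Q(\ba,\bb)+O(t^3),
\]
where
\begin{equation}\label{Q}
Q(\ba,\bb)\coloneqq\|P(\ba\bv^T+\bu\bb^T)\|^2+2\re\bH[\ba,\bb]-\lambda\big(\|\ba\|^2+\|\bb\|^2\big).
\end{equation}
For such $\ba,\bb$, equation \eqref{critical} also gives
\begin{equation}\label{gauge}
Q(\ba,\bb+c\bv)=Q(\ba,\bb),\qquad c\in\C .
\end{equation}
So a test pair needs to satisfy only the one condition $\ba\perp\bu$, and Lemma \ref{balance} can supply exactly one condition.

\subsection{Every Non-Hankel Critical Point Is a Strict Saddle}

\begin{theorem}\label{saddle}
Let $2\le M\le N$, and let $\bu\bv^T$ with $\|\bu\|=\|\bv\|=1$ be a critical point of $\Phi$ with value $\lambda<1$. Then there exist $\ba\perp\bu$ and $\bb\perp\bv$ with
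\[
Q(\ba,\bb)>\frac{\lambda(1-\lambda)}{200}\,\big(\|\ba\|^2+\|\bb\|^2\big).
\]
In particular, the local maxima of $\Phi$ are exactly the rank-1 Hankel matrices.
\end{theorem}

\begin{proof}
Put $\kappa\coloneqq1-\lambda$, $\tau\coloneqq\sqrt{\kappa/\lambda}$ and $\delta\coloneqq1/200$, and suppose that no such pair exists.

1.\ We first rewrite this assumption. Consider the Hermitian form
\[
E(\ba,\bb)\coloneqq(1+\delta\kappa)\lambda\big(\|\ba\|^2+\|\bb\|^2\big)-\|P(\ba\bv^T+\bu\bb^T)\|^2 .
\]
By the assumption and \eqref{gauge},
\begin{equation}\label{one}
2\re\bH[\ba,\bb]\le E(\ba,\bb)\qquad\text{for all }\ba\perp\bu\text{ and all }\bb .
\end{equation}
We apply this to $(\ba+\ba',\bb+\bb')$ and to $\mathrm i\,(\ba-\ba',\bb-\bb')$ and add the results. This gives
\begin{equation}\label{two}
2\re\big(\bH[\ba,\bb']+\bH[\ba',\bb]\big)\le E(\ba,\bb)+E(\ba',\bb')\qquad\text{for }\ba,\ba'\perp\bu .
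\end{equation}
Moreover, $\|P\bY\|^2\ge2\re\langle\bY,\bG\rangle-\|\bG\|^2$ for every matrix $\bY$ and every $\bG\in\cH$. Thus
\begin{equation}\label{dual}
E(\ba,\bb)\le(1+\delta\kappa)\lambda\big(\|\ba\|^2+\|\bb\|^2\big)-2\re\big(\bG[\ba,\bv]+\bG[\bu,\bb]\big)+\|\bG\|^2 .
\end{equation}

Fix $z$ as in Lemma \ref{balance}. Choose the phases of $\bk_M,\bk_N,\bl_M,\bl_N$ (independently, also if $M=N$) such that
\[
\alpha_1\coloneqq\langle\bk_M,\bu\rangle,\quad \alpha_2\coloneqq\langle\bk_N,\bv\rangle,\quad
\beta_1\coloneqq\langle\bl_M,\bu\rangle,\quad \beta_2\coloneqq\langle\bl_N,\bv\rangle
\]
lie in $[0,1]$. We set
\begin{align*}
p_1&\coloneqq\alpha_1\beta_2, & d_1&\coloneqq\sqrt{(1-\alpha_1^2)(1-\beta_2^2)}, & \eta_1&\coloneqq\bH[\bk_M,\bl_N],\\
p_2&\coloneqq\beta_1\alpha_2, & d_2&\coloneqq\sqrt{(1-\beta_1^2)(1-\alpha_2^2)}, & \eta_2&\coloneqq\bH[\bl_M,\bk_N],
\end{align*}
and $y_i\coloneqq\tau p_i$. We will derive incompatible lower and upper bounds for $d_1,d_2$.

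2.\ The lower bound comes from moving towards the Hankel matrices $\bk_M\bk_N^T$ and $\bl_M\bl_N^T$. Let $\alpha\coloneqq\alpha_1\alpha_2$ and take
\[
\ba=\alpha_2(\bk_M-\alpha_1\bu),\qquad \bb=\alpha_1(\bk_N-\alpha_2\bv),\qquad \bG=\lambda\,\bk_M\bk_N^T-\alpha\bH .
\]
Then $\ba\perp\bu$ and $\bb\perp\bv$. The number $s\coloneqq\|\ba\|^2+\|\bb\|^2=\alpha_1^2+\alpha_2^2-2\alpha^2$ satisfies
\begin{equation}\label{s}
\max\{\alpha_1^2,\alpha_2^2\}\le s+\alpha^2=1-(1-\alpha_1^2)(1-\alpha_2^2)\le1 .
\end{equation}
Since $\bk_M\bk_N^T$ is Hankel, $\bH[\bk_M,\bk_N]=\langle\bk_M\bk_N^T,\bu\bv^T\rangle=\alpha$. Together with \eqref{critical} this yields
\[
\bH[\ba,\bb]=\kappa\alpha^2,\qquad \bG[\ba,\bv]+\bG[\bu,\bb]=\lambda s,\qquad \|\bG\|^2=\lambda^2-\lambda\alpha^2 .
\]
We insert these values into \eqref{one} and \eqref{dual} and divide by $\lambda$ to obtain
\[
2\tau^2\alpha^2\le\lambda-(s+\alpha^2)+\delta\kappa s .
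\]
In view of \eqref{s} and $\kappa=\tau^2\lambda$, this implies both
\[
\lambda\ge(1-\delta)\max\{\alpha_1^2,\alpha_2^2\}
\qquad\text{and}\qquad
(1-\alpha_1^2)(1-\alpha_2^2)\ge(1-\delta)\,\tau^2(\lambda+2\alpha_1^2\alpha_2^2).
\]
The same argument with $\bl$ in place of $\bk$ gives these inequalities for $\beta_1,\beta_2$. By the Cauchy--Schwarz inequality,
\[
d_1d_2\ge(1-\delta)\,\tau^2(\lambda+2p_1p_2).
\]
As $p_i\le\alpha_i$, we conclude that
\begin{equation}\label{lower}
d_1d_2\ge(1-\delta)\kappa>0,\qquad d_1d_2\ge(1-\delta)^2\big(\max\{y_1^2,y_2^2\}+2y_1y_2\big).
\end{equation}

3.\ The upper bound comes from the pairs
\[
(\ba_+,\bb_+)\coloneqq(\bW^*\bu,\bW^*\bv),\qquad(\ba_-,\bb_-)\coloneqq(\bW\bu,\bW\bv).
\]
Both $\ba_+$ and $\ba_-$ are orthogonal to $\bu$ by the choice of $z$. Let $\nu_\pm\coloneqq\|\ba_\pm\|^2+\|\bb_\pm\|^2\le2$ and
\[
m\coloneqq\alpha_1^2+\alpha_2^2+\beta_1^2+\beta_2^2-2=\sum_{i=1}^2(p_i^2-d_i^2).
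\]
Then $\nu_++\nu_-=2-m$ by \eqref{partial}. For the matrices of Lemma \ref{shift}, equation \eqref{critical} gives $\bG_+[\ba_+,\bv]=\bH[\bW\bW^*\bu,\bv]=\lambda\|\ba_+\|^2$. The other three terms are analogous, so
\[
\bG_\pm[\ba_\pm,\bv]+\bG_\pm[\bu,\bb_\pm]=\lambda\nu_\pm .
\]
Now \eqref{dual} and \eqref{cancel} show that
\begin{equation}\label{Esum}
E(\ba_+,\bb_+)+E(\ba_-,\bb_-)\le\lambda m-|\eta_1|^2-|\eta_2|^2+4\delta\kappa\lambda .
\end{equation}

To evaluate the left side of \eqref{two}, write $u-\alpha_1k_M=(x-z)F$ and $v-\beta_2l_N=(1-\bar zx)F'$. Then $a_-=(1-\bar zx)F$ and $b_+=(x-z)F'$. The two pairs of polynomials have the same product, and $\bH$ is Hankel. Therefore
\[
\bH[\ba_-,\bb_+]=\bH[\bu-\alpha_1\bk_M,\bv-\beta_2\bl_N]=\lambda(1-\alpha_1^2-\beta_2^2)+p_1\eta_1 .
\]
Similarly, $\bH[\ba_+,\bb_-]=\lambda(1-\beta_1^2-\alpha_2^2)+p_2\eta_2$. Hence \eqref{two} and \eqref{Esum} give
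\begin{equation}\label{key}
\sum_{i=1}^2\big(|\eta_i|^2+2p_i\re\eta_i\big)\le3\lambda\sum_{i=1}^2(p_i^2-d_i^2)+4\delta\kappa\lambda .
\end{equation}

The matrix $\bR\coloneqq\bH-\lambda\bu\bv^T$ satisfies $\bR[\bu,\cdot]=0$, $\bR[\cdot,\bv]=0$ and $\|\bR\|=\sqrt{\lambda-\lambda^2}=\lambda\tau$. Thus
\[
|\eta_1-\lambda p_1|=\big|\bR[\bk_M-\alpha_1\bu,\bl_N-\beta_2\bv]\big|\le\lambda\tau d_1,
\]
and likewise $|\eta_2-\lambda p_2|\le\lambda\tau d_2$. Using $|\eta_i-p_i|^2\ge0$, we find
\[
|\eta_i|^2+2p_i\re\eta_i\ge4p_i\re\eta_i-p_i^2\ge(4\lambda-1)p_i^2-4\lambda y_id_i .
\]
We insert this into \eqref{key} and divide by $\lambda$. The result is
\begin{equation}\label{upper}
3(d_1^2+d_2^2)\le y_1^2+y_2^2+4y_1d_1+4y_2d_2+4\delta\kappa .
\end{equation}

4.\ The inequalities \eqref{lower} and \eqref{upper} are symmetric in the two indices, so we may assume $y_1\ge y_2$. In \eqref{upper} we estimate $4y_1d_1\le\frac83y_1^2+\frac32d_1^2$ and $4y_2d_2\le6y_2^2+\frac23d_2^2$. With \eqref{lower} it follows that
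\begin{align*}
\sqrt{14}\,d_1d_2\le\tfrac32d_1^2+\tfrac73d_2^2
&\le\tfrac{11}3y_1^2+7y_2^2+4\delta\kappa
\le\tfrac{11}3(y_1^2+2y_1y_2)+4\delta\kappa\\
&\le\Big(\frac{11}{3(1-\delta)^2}+\frac{4\delta}{1-\delta}\Big)d_1d_2<3.73\,d_1d_2 .
\end{align*}
Since $\sqrt{14}>3.74$ and $d_1d_2>0$, this is a contradiction.
\end{proof}

\begin{corollary}\label{stablerank}
Every local minimizer of $\|\bH\|^2/\|\bH\|_2^2$ on $\cH\setminus\{\mathbf 0\}$ has rank 1. The same holds for complex Toeplitz matrices.
\end{corollary}

\begin{proof}
Let $\bH$ be a local maximizer of $\|\cdot\|_2$ on the unit sphere of $\cH$, and choose $\bX\in\cR$ with $\langle\bH,\bX\rangle=\|\bH\|_2$. Since $\re\langle\bG,\bX\rangle\le\|\bG\|_2$ for all $\bG$, the linear function $\re\langle\cdot,\bX\rangle$ also has a local maximum on this sphere at $\bH$. Hence $\bH=P\bX/\|P\bX\|$ and $\|\bH\|_2=\|P\bX\|$. If $\bX'\in\cR$ is close to $\bX$, then $\bH'\coloneqq P\bX'/\|P\bX'\|$ is close to $\bH$, and
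\[
\|P\bX'\|=\langle\bH',\bX'\rangle\le\|\bH'\|_2\le\|\bH\|_2=\|P\bX\| .
\]
By Theorem \ref{saddle}, $\bX$ is Hankel, and so $\bH=\bX$. Multiplication by $\bJ$ gives the Toeplitz case.
\end{proof}

\begin{example}\label{ex}
Non-Hankel critical points that cause collapse exist for all $M=N\ge3$. For $\bu=(\be_0+\be_{N-1})/\sqrt2$ we have
\[
P(\bu\bu^T)=\tfrac12\big(\be_0\be_0^T+\be_{N-1}\be_{N-1}^T\big)+\tfrac1N\bJ .
\]
The largest singular value $\lambda=\frac12+\frac1N$ of this matrix is simple, with singular vector $\bu$. So each Cadzow step multiplies $\bu\bu^T$ by $\lambda$. For $N=3$ this is the orbit found in \cite{KPP}. Along $\bu=\cos\phi\,\be_0+\sin\phi\,\be_{N-1}$ we get $\Phi(\bu\bu^T)=1-(\frac12-\frac1N)\sin^22\phi$, which exhibits a direction of positive curvature at $\phi=\pi/4$.
\end{example}

\begin{remark}\label{rem}
1.\ Theorem \ref{saddle} is not a general fact about subspaces that contain a rank-1 matrix. If $\cH$ is replaced by the span of $\diag(2,1,0)$ and $\diag(0,0,1)$, then every input near $\be_0\be_0^T$ satisfies $\bA_{j+1}=\frac45\bA_j$ for $j\ge1$.

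2.\ For real $\bu$ and $\bv$, the point $z$ can be chosen real, since $\theta(1)\le0\le\theta(-1)$. Even then the proof needs complex perturbations, because of the factor $\mathrm i$ that leads to \eqref{two}.
\end{remark}

\section{Collapse of the Cadzow Algorithm}\label{sec:cadzow}

We treat \eqref{cadzow} together with its relaxed version. For $0<\omega\le1$ let $P_\omega\coloneqq(1-\omega)\,\mathrm{id}+\omega P$ and
\begin{equation}\label{relaxed}
\bA_0=[\bA]_1,\qquad\bA_{j+1}=[P_\omega\bA_j]_1 .
\end{equation}
Ties may be broken in any way. We write $\bA_j=\sigma_j\bX_j$ with $\sigma_j>0$ and $\bX_j\in\cR$. Then $\sigma_{j+1}=\sigma_j\|P_\omega\bX_j\|_2$, and $\bX_{j+1}$ maximizes $\re\langle P_\omega\bX_j,\cdot\rangle$ on $\cR$. Any sequence with the latter property is called an \emph{orbit}. We call $\bX\in\cR$ \emph{stationary} if the constant sequence $\bX$ is an orbit. Limits of convergent orbits are stationary, and stationary points are critical for $\Phi$.

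\subsection{A Criterion for Collapse}

We use the {\L}ojasiewicz inequality in the following form, which follows from the local version (see \cite{Loj,AMA}) by compactness. If $\Psi$ is real analytic on a compact real analytic Riemannian manifold and $c\in\mathbb R$, then there are $C>0$ and $\vartheta\in(0,1)$ such that $|\Psi-c|^\vartheta\le C\|\operatorname{grad}\Psi\|$ wherever $|\Psi-c|$ is sufficiently small.

\begin{proposition}\label{dichotomy}
The numbers $\Phi(\bX_j)$ are nondecreasing with a limit $\lambda\le1$, and $P_\omega\bX_j$ converges. If $\lambda<1$, then $\bA_j\to\mathbf 0$. If $\lambda=1$, then $\bA_j$ converges to a Hankel matrix of rank 1.
\end{proposition}

\begin{proof}
1.\ Let $B\coloneqq P_\omega^{1/2}$ and
\[
\varphi_j\coloneqq\|B\bX_j\|,\quad \bY_j\coloneqq B\bX_j/\varphi_j,\quad \psi_j\coloneqq\|B\bY_j\|_2,\quad \delta_j\coloneqq\|\bY_{j+1}-\bY_j\| .
\]
Then
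\[
\varphi_j=\langle B\bY_j,\bX_j\rangle\le\psi_j=\langle B\bY_j,\bX_{j+1}\rangle=\varphi_{j+1}\big(1-\tfrac12\delta_j^2\big).
\]
As $\varphi_j^2=1-\omega+\omega\Phi(\bX_j)$, the monotonicity follows. Both $\varphi_j$ and $\psi_j$ tend to $c\coloneqq(1-\omega+\omega\lambda)^{1/2}$, and $e_j\coloneqq c-\psi_j\ge0$ satisfies $e_j-e_{j+1}\ge\frac12\varphi_0\delta_j^2$.

2.\ Consider $\Psi(\bY,\bX)\coloneqq\re\langle\bY,B\bX\rangle$ on the product of the unit sphere of $\C^{M\times N}$ with $\cR$. At $(\bY_j,\bX_{j+1})$ its value is $\psi_j$ and its gradient in $\bX$ vanishes. Its gradient in $\bY$ is the component of $\varphi_{j+1}\bY_{j+1}$ orthogonal to $\bY_j$, which has norm at most $\delta_j$. Thus $e_j\le e_j^\vartheta\le C\delta_j$ for large $j$. If $e_j>0$, concavity gives
\[
e_j^{1-\vartheta}-e_{j+1}^{1-\vartheta}\ge(1-\vartheta)\,e_j^{-\vartheta}(e_j-e_{j+1})\ge\frac{(1-\vartheta)\varphi_0}{2C}\,\delta_j ,
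\]
while $e_j=0$ implies $\delta_j=0$. Therefore $\sum\delta_j<\infty$ and $\sum e_j<\infty$. In particular, $P_\omega\bX_j=\varphi_jB\bY_j$ converges.

3.\ We have $\sigma_{j+1}/\sigma_j=\varphi_j\psi_j\to c^2$, so $\sigma_j\to0$ if $\lambda<1$. If $\lambda=1$, then $1-\varphi_j\psi_j\le1-\psi_{j-1}^2\le2e_{j-1}$ is summable, and $\sigma_j$ has a positive limit. Moreover, $\bX_j-P\bX_j\to\mathbf 0$ in this case, so $\bX_j$ converges to an element of $\cR\cap\cH$.
\end{proof}

\subsection{Orbits Near a Saddle Point}

The Cadzow map need not be continuous at a stationary point. We therefore work with the smooth implicit equation that links consecutive iterates.

\begin{lemma}\label{trap}
Let $\bX_*\in\cX$ be stationary with $\Phi(\bX_*)<1$, in one of the following settings:
\begin{itemize}
\item[(a)] $M=N$, $\omega=1$ and $\cX=\cR_s$;
\item[(b)] $\omega<1$ and $\cX=\cR$;
\item[(c)] $\omega=1$, $\cX=\cR$, and the largest singular value of $P\bX_*$ is simple.
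\end{itemize}
Then $\bX_*$ has an open neighborhood $O\subset\cX$ such that the starting points of the orbits contained in $O$ form a null set in $\cX$.
\end{lemma}

\begin{proof}
1.\ We use the notation of Section \ref{sec:saddle} for $\bX_*=\bu\bv^T$, with $\bv=\bu$ in case (a). Let $\gamma$ be a real local parametrization of $\cX$ with $\gamma(0)=\bX_*$, and put $S(\xi,\xi')\coloneqq\re\langle P_\omega\gamma(\xi),\gamma(\xi')\rangle$. Orbits near $\bX_*$ satisfy
\begin{equation}\label{implicit}
\nabla_{\xi'}S(\xi_j,\xi_{j+1})=0 .
\end{equation}
The matrices $\bC_0\coloneqq\nabla^2_{\xi\xi'}S(0,0)$ and $\bC_1\coloneqq-\nabla^2_{\xi'\xi'}S(0,0)$ are symmetric and positive semidefinite. Indeed, $\bC_0$ represents the quadratic form of $P_\omega$ on the tangent space, and $S(0,\cdot)$ has a maximum at $0$.

The Hessian of $S(\xi,\xi)=1-\omega+\omega\Phi(\gamma(\xi))$ at $0$ is $2(\bC_0-\bC_1)$. In cases (b) and (c) it has a positive eigenvalue by Theorem \ref{saddle}. This is also true in case (a), since $\|\bH\|_2=\lambda$ and hence
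\[
Q(\bff+\bg,\bff-\bg)=Q(\bff,\bff)-2\re\bH[\bg,\bg]-2\lambda\|\bg\|^2\le Q(\bff,\bff).
\]

Furthermore, $\bC_0+\bC_1$ is positive definite. In case (a), $\bC_0$ is definite because $P(\ba\bu^T+\bu\ba^T)=\mathbf 0$ forces the polynomial $au$ to vanish. In case (b), $\bC_0$ is definite because $P_\omega$ is. In case (c), the form $\bC_1$ takes the value $\lambda(\|\ba\|^2+\|\bb\|^2+c^2)-2\re\bH[\ba,\bb]$ on the tangent vector $\ba\bv^T+\bu\bb^T+\mathrm ic\bX_*$, where $\ba\perp\bu$, $\bb\perp\bv$ and $c\in\mathbb R$. It is definite because the second singular value of $\bH$ is less than $\lambda$.

After a linear change of coordinates we may thus assume $\bC_1=\diag(\mu_i)$ and $\bC_0=\diag(1-\mu_i)$ with $0\le\mu_i\le1$, where $U\coloneqq\{i:\mu_i<\frac12\}$ is nonempty. Let $\varrho\coloneqq\max_{i\in U}\mu_i/(1-\mu_i)<1$.

2.\ Given $\epsilon>0$, consider two orbits in a sufficiently small coordinate ball $O$. Split their difference at time $j$ into the components inside and outside $U$. Let $r_j$ and $q_j$ be the norms of these two parts, and let $m_j\coloneqq\max\{r_j,q_j\}$. Subtracting the equations \eqref{implicit} and using the mean value theorem, we get
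\[
r_j\le\varrho\,r_{j+1}+\epsilon(m_j+m_{j+1}),\qquad q_{j+1}\le q_j+\epsilon(m_j+m_{j+1}).
\]
Fix $\epsilon$ so small that $\Gamma\coloneqq(1-\epsilon)/(\varrho+\epsilon)>1$ and $(1+\epsilon)/\Gamma+\epsilon<1$. If $r_j=m_j>0$, the first inequality gives $m_{j+1}\ge\Gamma m_j$. The second then gives $q_{j+1}<m_{j+1}$, so $r_{j+1}=m_{j+1}$. By induction $m_j\to\infty$, which is impossible in $O$.

Hence $r_0<q_0$ for any two distinct starting points. These points therefore lie on a Lipschitz graph over a subset of a proper subspace, and such a graph is a null set.
\end{proof}

\subsection{Preimages of Null Sets}

It remains to exclude that a set of positive measure is mapped into the null sets of Lemma \ref{trap}. The next lemma reduces this to a check at a single matrix.

\begin{lemma}\label{irreducible}
Let $\bH(\zeta)$ be one of the following families:
\begin{itemize}
\item[(i)] the general Hankel matrix, with $\zeta=(h_0,\dots,h_{M+N-2})$;
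\item[(ii)] $\bH(\bu)=P(\bu\bu^T)$, with $\zeta=\bu\in\C^N$ and $M=N\ge3$.
\end{itemize}
Let $D(t,\zeta,\bar\zeta)$ be a polynomial that is nonzero for some $\zeta$ and some eigenvalue $t$ of $\bH(\zeta)\bH(\zeta)^*$. Then for all $\zeta$ outside a closed null set, every eigenvalue $t$ of $\bH(\zeta)\bH(\zeta)^*$ is simple and satisfies $D(t,\zeta,\bar\zeta)\ne0$.
\end{lemma}

\begin{proof}
1.\ It suffices to show that the polynomial
\[
\chi(t,\zeta,\tilde\zeta)\coloneqq\det\big(t\bI-\bH(\zeta)\bH(\tilde\zeta)^T\big),
\]
which is monic in $t$, is irreducible. It divides neither $D$ nor $\partial_t\chi$. So its resultant with $D\,\partial_t\chi$ with respect to $t$ is then a nonzero polynomial in $(\zeta,\tilde\zeta)$. For $\tilde\zeta=\bar\zeta$, such a polynomial vanishes only on a closed null set.

In case (i), take $\tilde h_{M-1}=1$, $h_{M-2}=1$, $h_{2M-2}=s$, and set all other parameters to zero. Then $\chi=t^M-s$, which is irreducible. Hence so is the original polynomial.

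2.\ In case (ii), let $\Delta_j(\bu)$ be the leading principal minor of order $j$ of $\bH(\bu)$, with $\Delta_0=1$. We need two facts.
\begin{itemize}
\item[(F1)] For $u=1+x^m$ with $1\le m\le N-1$ we have $\Delta_m\neq0$, and $\Delta_{m-1}=0$ if $m\ge3$.
\item[(F2)] There is a vector $\bu$ with $u_{N-1}=0$ and $\Delta_N\ne0$.
\end{itemize}
Fact (F1) holds because the nonzero entries of $\bH(\bu)$ are exactly $h_0$, $h_m$ and $h_{2m}$. For (F2) with $N=2c+1$, take $u=x^c$, so that $\bH=\bJ/N$. For $N=2c+2$, take $u=x^c+x^{c+1}$. Then $(N-1)\bH\bJ$ is tridiagonal, with $2-2/N$ on the diagonal and ones next to it. It is invertible because rational eigenvalues of integer matrices are integers.

In particular, the rational functions $\rho_j\coloneqq\Delta_{j+1}/\Delta_j$, $0\le j\le N-1$, are well defined and nonzero. We have $\rho_0=u_0^2$ and $\rho_1=\frac23(u_0u_2-u_1^2)$.

3.\ With $\bD_\epsilon\coloneqq\diag(1,\epsilon,\dots,\epsilon^{N-1})$ we have $\bH(\bD_\epsilon\bu)=\bD_\epsilon\bH(\bu)\bD_\epsilon$. By the Cauchy--Binet formula, the $j$-th elementary symmetric function of the roots of $\chi(t,\bD_\epsilon\bu,\tilde\bu)$ has lowest term $\epsilon^{j(j-1)}\Delta_j(\bu)\Delta_j(\tilde\bu)$. The Newton polygon shows that the roots are power series in $\epsilon$ over $\C(\bu,\tilde\bu)$ of the form
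\[
t_j=\epsilon^{2j}\rho_j(\bu)\rho_j(\tilde\bu)+O(\epsilon^{2j+1}),\qquad j=0,\dots,N-1 .
\]
Suppose that a monic polynomial factor of $\chi$ has the roots $t_{i_1},t_{i_2},\dots$ with $i_1<i_2<\cdots$. The lowest terms of its coefficients show that $\rho_{i_1}$ is a polynomial, and so is $\rho_{i_1}\rho_{i_2}$ if the factor has degree at least 2.

4.\ Assume $\chi=\chi_1\chi_2$ with monic factors of positive degree in $t$, where $t_0$ is a root of $\chi_1$. Let $j\ge1$ be the least index such that $t_j$ is a root of $\chi_2$. Then $\Delta_j$ divides $\Delta_{j+1}$. By (F1), this excludes $2\le j\le N-2$. If $j=N-1$, then $\rho_j$ is a quadratic form with $\rho_j(\bD_\epsilon\bu)=\epsilon^{2N-2}\rho_j(\bu)$. It is thus a multiple of $u_{N-1}^2$, contrary to (F2). Hence $j=1$.

The function $\rho_1\rho_2=\Delta_3/\Delta_1$ is not a polynomial, as $u=x$ shows. So $t_2$ is a root of $\chi_1$, and $\rho_0\rho_2=\Delta_3/\rho_1$ is a polynomial. For $N\ge4$ this is contradicted by $u=1+x^3$.

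For $N=3$ we are left with $\chi_2=t-T(\bu,\tilde\bu)$. The polynomial $t_1=T(\bD_\epsilon\bu,\tilde\bu)$ divides $\epsilon^6\Delta_3(\bu)\Delta_3(\tilde\bu)$, so it is a monomial in $\epsilon$. Thus $T=\rho_1(\bu)\rho_1(\tilde\bu)$. For $u=\tilde u=x$ this gives the eigenvalue $4/9$, whereas $\bH^2=\bI/9$. This contradiction completes the proof.
\end{proof}

We call a map between manifolds \emph{regular} if it is uniquely defined and a smooth submersion on an open set of full measure. Preimages of null sets under regular maps are null, and compositions of regular maps are regular.

\begin{lemma}\label{regular}
Put $\cK'=\cK$ if $M<N$, and $\cK'=\cK_s$ if $M=N$. The following maps are regular:
\begin{itemize}
\item[(1)] $[\,\cdot\,]_1:\C^{M\times N}\to\cK$ and $P:\cK\to\cH$;
\item[(2)] $[\,\cdot\,]_1:\cH\to\cK'$;
\item[(3)] $\bK\mapsto[P_\omega\bK]_1$ from $\cK'$ to $\cK'$, if $\omega=1$, or if $M<N$ and $\omega<4/5$.
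\end{itemize}
\end{lemma}

\begin{proof}
1.\ Suppose that the largest singular value $\sigma$ of $\bG$ is simple. Write $[\bG]_1=\sigma\bu\bv^T$ with unit vectors $\bu,\bv$, and put $\bR\coloneqq\bG-[\bG]_1$. Then $[\,\cdot\,]_1$ is real analytic near $\bG$. Let $\Pi$ be the orthogonal projection onto the tangent space $\mathcal T=\{\ba\bv^T+\bu\bb^T\}$. Write the derivative in a direction $\dot\bG$ as $\ba\bv^T+\bu\bb^T+c\,\bu\bv^T$ with $\ba\perp\bu$ and $\bb\perp\bv$. Differentiating $\bR\bar\bv=\mathbf 0$ and $\bR^T\bar\bu=\mathbf 0$ gives
\[
\Pi\dot\bG=(\ba-\sigma^{-1}\bR\bar\bb)\bv^T+\bu(\bb-\sigma^{-1}\bR^T\bar\ba)^T+c\,\bu\bv^T .
\]
Since $\|\bR\|_2<\sigma$, the derivative is $\Pi$ followed by a real-linear automorphism of $\mathcal T$. For $M=N$, the map $[\,\cdot\,]_1$ commutes with transposition, so the same description holds for symmetric matrices and the tangent space of $\cK_s$.

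Next, $P(\ba\bv^T+\bu\bb^T)=\mathbf 0$ means $av+ub=0$. Hence $P$ is injective on $\mathcal T$ if and only if the resultant $\Res(u,v)$, taken with formal degrees $M-1$ and $N-1$, is nonzero. As $\dim\mathcal T=\dim\cH$, both $P:\mathcal T\to\cH$ and its adjoint $\Pi:\cH\to\mathcal T$ are then bijective. Matrices with a multiple singular value form a proper real algebraic subset of $\C^{M\times N}$. This proves (1).

2.\ For $M=N$, the projection $P$ is injective on every tangent space of $\cK_s$, so its adjoint maps $\cH$ onto that space. Together with Lemma \ref{irreducible}(i) for $D=1$, this proves (2) in the square case.

Now put $\bw\coloneqq\adj(t\bI-\bH\bH^*)\be_0$. If $t$ is a simple eigenvalue of $\bH\bH^*$, then $\bw$ is a multiple of the corresponding left singular vector. For $M<N$ we apply Lemma \ref{irreducible}(i) to $D\coloneqq\Res(\bw,\bH^T\bar\bw)$. To verify the hypothesis, take $h_0=h_{N-1}=1$ and all other $h_\ell=0$. Then $\bH\bH^*=\diag(2,1,\dots,1)$. For $t=2$, the two polynomials are $1$ and $1+x^{N-1}$, so $D\ne0$. By step 1 this proves (2). Composition gives (3) for $M<N$ and $\omega=1$.

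3.\ Let $M=N$ and $\omega=1$. For $N=2$ the map in (3) is the identity. For $N\ge3$ we apply Lemma \ref{irreducible}(ii) to
\[
D\coloneqq\det\big(\langle P(\be_i\bu^T),P(\be_k\bw^T)\rangle\big)_{i,k=0}^{N-1}.
\]
For $\bu=\be_0$ and $t=1$ we have $\bw=\be_0$, and $D$ is a positive Gram determinant. So outside a closed null set, the largest eigenvalue is simple and $D\ne0$ there. This says that $P$ maps no nonzero tangent vector of $\cK_s$ at $\bu\bu^T$ to a matrix orthogonal to the tangent space at $[P(\bu\bu^T)]_1$. By step 1, the derivative is invertible.

4.\ Finally, let $M<N$ and $\omega<4/5$. For $\bX\in\cR$, the largest singular value of $P_\omega\bX$ is at least $1-\omega+\omega\Phi(\bX)$, and the second is at most $\omega\sqrt{\Phi(\bX)}$. Their difference is at least $1-5\omega/4>0$. Thus the map in (3) is analytic on all of the connected manifold $\cK$. At a Hankel point its derivative is invertible, because the point is fixed and $P_\omega$ is positive definite. By analyticity, the derivative is invertible outside a closed null set.
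\end{proof}

\subsection{The Size of the Collapse Set}

\begin{theorem}\label{main}
The following statements hold for almost every $\bA\in\C^{M\times N}$, and also for almost every $\bA\in\cH$.
\begin{itemize}
\item[(a)] If $M=N$, then Cadzow's algorithm \eqref{cadzow} converges to a Hankel matrix of rank exactly 1.
\item[(b)] If $M<N$ and $\omega\in(0,4/5)$ is fixed, then the relaxed iteration \eqref{relaxed} converges to a Hankel matrix of rank exactly 1.
\item[(c)] If $M<N$, then either \eqref{cadzow} converges to a Hankel matrix of rank exactly 1, or the ratio of the two largest singular values of $P\bA_j$ tends to $1$.
\end{itemize}
In each case all iterates are uniquely determined.
\end{theorem}

\begin{proof}
Let $\cX=\cR_s$ in case (a), and $\cX=\cR$ otherwise. By Lemma \ref{regular}, the map $\bA\mapsto\bX_j\in\cX$ is regular for every $j\ge1$, on either space of inputs. Outside a null set, all iterates are therefore unique, and $\bX_j\in\cX$ for $j\ge1$.

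Let $\Sigma\subset\cX$ be the set of stationary points to which the corresponding case of Lemma \ref{trap} applies. Countably many of the neighborhoods from that lemma cover $\Sigma$. Let $Z$ be the union of their null sets of starting points. By regularity, for almost every $\bA$ no iterate $\bX_j$ with $j\ge1$ lies in $Z$.

Suppose that the assertion fails for such an input. By Proposition \ref{dichotomy}, $\lim\Phi(\bX_j)<1$ and $P_\omega\bX_j$ converges. Then $\bX_j$ converges as well. In case (a), this holds because $P$ is injective on the compact set $\cR_s$: the polynomial $u^2$ determines $\bu$ up to sign. In case (b), $P_\omega$ is invertible. In case (c), the ratio does not tend to $1$, so the largest singular value of $\lim P\bX_j$ is simple and $[\,\cdot\,]_1$ is continuous there.

In all three cases the limit belongs to $\Sigma$. The orbit eventually stays in one of the chosen neighborhoods, so $\bX_j\in Z$ for some $j\ge1$. This is a contradiction.
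\end{proof}

\begin{remark}
By Example \ref{ex}, the exceptional set in (a) is nonempty for every $N\ge3$. However, take any square input, real or complex, and add an arbitrarily small random complex Hankel matrix to $P[\bA]_1$ before continuing the iteration. If the perturbation has a density on $\cH$, then by (a) the algorithm collapses with probability zero.
\end{remark}

\section*{Conclusion and Outlook}

The norm of the Hankel part of a normalized complex rank-1 matrix has only global local maxima, in all dimensions. As a consequence, the collapse discovered in \cite{KPP} is confined to a null set of square complex inputs. This concerns the rank of Cadzow's limit and does not say that the limit is an optimal approximation.

Three questions remain open. First, we expect that the second alternative in Theorem \ref{main}(c) occurs only on a null set. Our argument does not show this, because $\bC_0$ and $\bC_1$ can have a common kernel when $u$ and $v$ share a zero and the largest singular value is multiple. Second, we do not know whether Theorem \ref{saddle} has an analogue for real perturbations of real matrices, see Remark \ref{rem}. Third, for a target rank $r>1$ one may ask whether the limit has rank exactly $r$ for almost every input.

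\end{document}
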